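# Asymptotically Optimal Kriging at Random Sites Is Equivalent to Conditional Normality for Matérn-Type Covariances in Dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For smooth transformations of Gaussian Matérn fields, the best linear unbiased predictor (BLUP), or kriging predictor, is asymptotically as accurate as the conditional expectation. We give a necessary and sufficient condition for this property. Consider any random field on a bounded open subset of $\mathbb R^d$, $d\ge2$, observed without noise, with a known mean and a known covariance of Matérn (Sobolev) type. The observation sites and the prediction site are drawn independently from a continuous density bounded away from zero and infinity. We prove that the BLUP is asymptotically efficient among all predictors if and only if its standardized error, given the data, is asymptotically centered normal in mean squared Wasserstein distance. The variance of this normal law is estimated from the residuals at the nearest sites. We assume no latent Gaussian field, stationarity, mixing or moment beyond the second. The equivalence also holds for the family of all locally quasi-uniform designs. For stationary covariances it survives any tapering that preserves the spectral tail. Under the same assumptions, kriging is never asymptotically optimal for a field with finitely many values, such as an indicator field. The equivalence is false for $d=1$.

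Key words: Conditional normality, Covariance tapering, Indicator kriging, Infill asymptotics, Non-Gaussian random field, Nonlinear prediction

## 1 Introduction

Kriging predicts a random field at an unobserved site by a linear combination of the observations. It needs only the mean and the covariance, and covariance tapering makes it feasible for large data sets (Furrer et al. 2006). For a Gaussian field it equals the conditional expectation. For other fields one would like to know whether a nonlinear method can do better.

The classical infill theory compares linear predictors with one another (Stein 1993), and necessary and sufficient conditions are known for that comparison (Kirchner and Bolin 2022). Hirano and Yajima (2013) compared the BLUP with nonlinear predictors. They proved that it is asymptotically optimal for sufficiently smooth transformations of a Gaussian Matérn field.

Bevilacqua and Araya (2026) extended this, under weaker smoothness conditions, to functions of several independent Gaussian fields with a common correlation. For these models they showed that the standardized error converges in distribution to a Gaussian scale mixture. They also constructed a process with Matérn covariance for which nonlinear prediction is far better, and they noted that thresholded fields fall outside their optimality theorems. The positive results of both papers are sufficient conditions, and they start from a latent Gaussian field.

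An older literature treats exactly linear regression. Linearity of the regression on arbitrary linear combinations forces spherical invariance (Vershik 1964; Hardin 1982). Conditioning on point values alone allows other processes, such as the harnesses of Hammersley (1967). Characterizations in that setting typically prescribe conditional variances as well (Szabłowski 1989; Bryc 2001).

In this paper we drop the latent field and prove a converse to the theorem of Hirano and Yajima. For Matérn-type covariances and random sites in dimension $d\ge2$, the BLUP is asymptotically optimal if and only if the whole predictive distribution is asymptotically normal and centered at the BLUP. Its variance is the kriging variance times a local factor computed from the data. Thus a condition on the first conditional moment alone forces a conditional central limit theorem.

The proof has two main steps. First, optimality forces the standardized conditional variances at correlated sites to agree. Finitely many sites cannot disconnect the plane, so these variances agree throughout a neighbourhood. In the limit this gives a Gaussian scale mixture, by a lemma in the tradition of the characterizations above.

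Second, a weak limit is not enough. The mean squared error (MSE) may be carried by rare events, such as the passage of a boundary near the prediction site, and a weak limit loses these events. We recover their contribution by inserting many pairs of auxiliary sites and comparing their extreme values.

Section 2 fixes the setting. Section 3 states the results and gives examples, and Section 4 lists remaining problems. The proofs are in Appendices A–D.

## 2 Spatial prediction and its asymptotic properties

Let $D\subset\mathbb R^d$ be bounded and open. Let $\{Z(s),s\in D\}$ be a real random field with covariance $C$ and a known mean, which we subtract. For a finite set $A\subset D$, write $Z(A)$ for the vector of observations. At $t\in D\setminus A$, the BLUP, its MSE and its standardized error are

$$\hat Z^{BLUP}_A(t)=C(t,A)C(A,A)^{-1}Z(A),\qquad \sigma^2(A,t)=E[Z(t)-\hat Z_A^{BLUP}(t)]^2,$$

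$$\xi(A,t)=\{Z(t)-\hat Z_A^{BLUP}(t)\}/\sigma(A,t).$$

The optimal predictor is $E[Z(t)\mid Z(A)]$. The fraction of the kriging MSE that it removes is

$$L(A,t)=1-\frac{E\{Z(t)-E[Z(t)\mid Z(A)]\}^2}{\sigma^2(A,t)}=E\big\{E[\xi(A,t)\mid Z(A)]^2\big\}\in[0,1].\tag{1}$$

Let $H^m(D)$ be the space of restrictions to $D$ of functions in the Sobolev space $H^m(\mathbb R^d)$, with the quotient norm.

**Covariance condition:** For some $\nu>0$ and $m=\nu+d/2$, the reproducing kernel Hilbert space $\mathcal H$ of $C$ equals $H^m(D)$, with equivalent norms.

This is what we mean by Matérn type. It holds whenever $C$ is stationary with a spectral density satisfying

$$f(\lambda)\asymp(1+\|\lambda\|)^{-2\nu-d},\qquad\lambda\in\mathbb R^d,\tag{2}$$

where $\asymp$ means that the ratio lies between two positive constants.

**Sampling condition:** The sites $S_0,S_1,\dots$ are i.i.d. and independent of $Z$. Their density on $D$ is continuous and bounded away from zero and infinity. We observe $Z$ on $A_n=\{S_1,\dots,S_n\}$ and predict $Z(S_0)$.

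The expectation in (1) is over $Z$, with the sites fixed. We write $E_S$ for expectation over the sites. The following result is our starting point.

**Theorem 1 (Hirano and Yajima (2013))** *Let $Y$ be a standardized Gaussian Matérn field of smoothness $\nu$. Let $Z=\sum_j\alpha_jH_j(Y)$, where $H_j$ are the Hermite polynomials and $0<\sum_{j\ge1}\alpha_j^2j!\,j^{2\nu+d+1}<\infty$. If $s_1,s_2,\dots$ are dense in $D$ and different from $s_0\in D$, then $L(\{s_1,\dots,s_n\},s_0)\to0$.*

## 3 Optimality and conditional normality

### 3.1 A locally rescaled normal distribution

Let $a_1,\dots,a_k$ be the $k$ sites of $A$ nearest to $t$, in order of increasing distance, with ties broken by a fixed rule. Put

$$\hat V_k=\frac1k\sum_{i=1}^k\xi(A\setminus\{a_1,\dots,a_i\},a_i)^2.\tag{3}$$

This statistic uses only the data and the covariance, and $E\hat V_k=1$.

Let $\mathcal L$ denote a law, and let $W_2$ be the Wasserstein distance of order two. With $\sigma=\sigma(A,t)$, define

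$$\Gamma_k(A,t)=\sigma^{-2}\,E\,W_2^2\Big(\mathcal L\big(Z(t)\mid Z(A)\big),\;N\big(\hat Z_A^{BLUP}(t),\,\sigma^2\hat V_k\big)\Big).\tag{4}$$

Comparing means and using the independent coupling, respectively, we obtain

$$L(A,t)\le\Gamma_k(A,t)\le2.\tag{5}$$

### 3.2 Main result

**Theorem 2** *Let $d\ge2$, and assume the covariance and sampling conditions. The following statements are equivalent.*

(a) *The ratio of the MSE of the BLUP to that of the optimal predictor tends to 1 in probability, that is, $E_SL(A_n,S_0)\to0$.*

(b) *For every $k\ge1$,*
$$\limsup_{n\to\infty}E_S\Gamma_k(A_n,S_0)\le 2/k.$$

(c) *$E_S\Gamma_{k_n}(A_n,S_0)\to0$ for some sequence $k_n\to\infty$.*

The order $1/k$ in (b) cannot be improved, since for a Gaussian field $\Gamma_k=E\{1-(\chi_k^2/k)^{1/2}\}^2$.

There is a counterpart for grids and other deterministic designs. Call a sequence $(A_n,t_n)$ with $t_n\notin A_n$ *regular at $s_0\in D$* if $t_n\to s_0$ and there are $h_n\to0$ and $c>0$ such that, for all large $n$:

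- distinct points of $A_n\cup\{t_n\}$ are at least $ch_n$ apart;
- every point of a fixed neighbourhood of $s_0$ is within $h_n/c$ of $A_n$.

**Theorem 3** *Let $d\ge2$ and $s_0\in D$, and assume the covariance condition. Then $L(A_n,t_n)\to0$ for every sequence regular at $s_0$ if and only if $\limsup_n\Gamma_k(A_n,t_n)\le2/k$ for every such sequence and every $k$.*

### 3.3 Consequences and examples

The assumptions of Theorem 2 are in force in the four corollaries. The first shows that optimal kriging comes with conditionally valid prediction intervals wherever the local variance does not degenerate.

**Corollary 1** *If (a) holds and $k_n$ is as in (c), then for every $\epsilon>0$,*

$$1\{\hat V_{k_n}\ge\epsilon\}\,\sup_x\Big|\Pr\big(\xi(A_n,S_0)\le x\hat V_{k_n}^{1/2}\,\big|\,S_0,A_n,Z(A_n)\big)-\Phi(x)\Big|\to0$$

*in probability, where $\Phi$ is the standard normal distribution function.*

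The second allows the computations to use a tapered covariance.

**Corollary 2** *Suppose that $C$ is stationary with spectral density $f$. Suppose that $f$ and a working spectral density $f_1$ satisfy (2), and that $f_1(\lambda)/f(\lambda)\to c\in(0,\infty)$ as $\|\lambda\|\to\infty$. Then (a) and (b) are equivalent to their versions in which the linear predictor and the variance $\sigma^2\hat V_k$ are computed from $f_1$.*

The last two show when a nonlinear predictor must do better.

**Corollary 3** *If for some $N<\infty$ each $Z(s)$ takes at most $N$ values, then (a) fails.*

An *increment* is a finite sum $\ell=\sum_ic_i\delta_{u_i}$ that annihilates all polynomials of degree at most $\nu$. Write $\hat\ell(\lambda)=\sum_ic_ie^{\mathrm i\lambda'u_i}$ and $Z_h(\ell)=h^{-\nu}\sum_ic_iZ(hu_i)$.

**Corollary 4** *Suppose that $Z$ is strictly stationary on $\mathbb R^d$, that (2) holds, and that $r^{2\nu+d}f(r\lambda)\to f_\infty(\lambda)$ for almost every $\lambda$ as $r\to\infty$. If (a) holds, then for any increments $\ell_1,\dots,\ell_p$ there are random variables $R_h\ge0$ such that*

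$$W_2\big(\mathcal L(Z_h(\ell_1),\dots,Z_h(\ell_p)),\ \mathcal L(R_hG)\big)\to0\qquad(h\to0).$$

*Here $G\sim N(0,\Sigma)$ is independent of $R_h$, and $\Sigma_{ij}=\int\hat\ell_i\overline{\hat\ell_j}f_\infty$.*

For $\nu<1$ and an isotropic tail, the field must therefore look at small scales like a fractional Brownian field with a random amplitude.

EXAMPLE 1 (Smooth transformations). The fields of Theorem 1 satisfy (2), by Lemma B.2 of Hirano and Yajima (2013) and the positivity and continuity of their spectral density. They satisfy (a) because random sites are almost surely dense. Hence (4) approximates their predictive distribution without using the transformation. Under the conditions of Theorem 3 of that paper, its Lemma C.3 gives $f_{tap}/f\to1$, so Corollary 2 applies.

EXAMPLE 2 (Indicator kriging). Corollary 3 applies to the kriging of indicators (Journel 1983) for every random set that satisfies the covariance condition.

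For instance, let $Z=1\{Y>y_0\}$, where $Y$ is a centered Gaussian field with covariance $\rho=e^{-\alpha\|s-t\|}$. The covariance of $Z$ is $\sum_{j\ge1}b_j\rho^j$, with $b_j\ge0$ and

$$\sum_jjb_j\rho^{j-1}=\frac{\exp\{-y_0^2/(1+\rho)\}}{2\pi\sqrt{1-\rho^2}}.$$

Karamata's Tauberian theorem gives $\sum_{j\le N}jb_j\asymp N^{1/2}$. Consequently

$$f(\lambda)\asymp\sum_jjb_j\,(j+\|\lambda\|)^{-d-1}\asymp(1+\|\lambda\|)^{-d-1/2},$$

which is (2) with $\nu=1/4$. For $d\ge2$, kriging is therefore not asymptotically optimal, even among predictors that see only the binary data.

EXAMPLE 3 (A product of two fields). Let $Z=Y_1Y_2$, where the $Y_i$ are independent centered Gaussian fields with covariances $e^{-\|B_i(s-t)\|}$ and invertible $B_i$. Their spectral densities are Cauchy densities. Splitting their convolution into the regions $\|x\|\le\|\lambda\|/2$, $\|\lambda-x\|\le\|\lambda\|/2$ and the remainder verifies the spectral assumptions of Corollary 4, with $\nu=1/2$.

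The standardized version of $Z_h(\delta_u-\delta_0)$ converges in law to

$$\{aY_2(0)^2+(1-a)Y_1(0)^2\}^{1/2}G,\qquad a=\frac{\|B_1u\|}{\|B_1u\|+\|B_2u\|},$$

where $G$ is an independent standard normal variable. This law has fourth moment $9-12a(1-a)$, and Corollary 4 requires it to be the same for all $u\ne0$. Thus (a) fails unless $B_1'B_1$ and $B_2'B_2$ are proportional. The common correlation assumed by Bevilacqua and Araya (2026) cannot simply be dropped, even for a polynomial transformation.

Remark 1. Theorems 2 and 3 and Corollary 3 are false for $d=1$. The symmetric stationary Markov process with values $\pm1$ has an exponential covariance. Its conditional mean is an odd function of at most two neighbouring observations, and every odd function on $\{-1,1\}^2$ is linear. Hence $L=0$ for every design, although the predictive distribution has only two atoms.

## 4 Conclusion and future studies

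For Matérn-type covariances and random sites in dimension $d\ge2$, the BLUP is asymptotically optimal exactly when the predictive distribution is asymptotically normal around it. The local Gaussian behaviour behind the earlier sufficient conditions is therefore necessary.

Our proof uses compactness and gives neither a rate of convergence nor an explicit $k_n$. A quantitative bound on $\Gamma_k$ in terms of the efficiency loss would be useful. We have not treated measurement error or estimated covariances. For $d=1$, we do not know whether $\nu=1/2$ is the only exception.

## Appendix A: Properties of rescaled kriging errors

We write $\|\cdot\|_2$ for the root mean square. For a kernel $K$ and a finite set $F$, put

$$K_F(u,v)=K(u,v)-K(u,F)K(F,F)^{-1}K(F,v),\qquad\rho_F(u,v)=\frac{K_F(u,v)}{\sqrt{K_F(u,u)K_F(v,v)}}.$$

Locally finite subsets of $\mathbb R^d$ are said to converge when their counting measures converge vaguely. Call such a set $\Lambda$ *rich* if there are $z_j$ with $\|z_j\|\to\infty$ and $\Lambda-z_j\to\Lambda'$, where no nonzero polynomial vanishes on all of $\Lambda'$.

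A *scheme* is a deterministic sequence $(A_n,t_n,h_n)$ such that $h_n\to0$, $t_n$ converges in $D$, and $\Lambda_n=(A_n-t_n)/h_n$ converges to a rich set $\Lambda$. For a scheme, put $U=\mathbb R^d\setminus\Lambda$ and

$$X_n(u)=h_n^{-\nu}\,(Z-\hat Z^{BLUP}_{A_n})(t_n+h_nu).$$

Let $K_n$ be the covariance of $X_n$. It is defined on any given ball for large $n$.

**Lemma A.1.** *Every scheme has a subsequence along which $K_n$ converges locally uniformly to a continuous kernel $K$ that is strictly positive definite on $U$. Moreover, there is $\kappa<1$ with the following property. For every finite $J\subset U$, $q\ge2$ and $\delta>0$, there are disjoint pairs $P_j=\{u_j,v_j\}\subset U\setminus J$, $1\le j\le q$, with union $P$, such that*

$$\tfrac12<\rho_{P\setminus P_j}(u_j,v_j)<\kappa\quad(j\le q),\qquad K(u,u)-K_P(u,u)<\delta\quad(u\in J).\tag{A.1}$$

*Proof.* Let $\mathcal B_n$ consist of the functions $g(u)=h_n^{-\nu}g_0(t_n+h_nu)$, where $\|g_0\|_{\mathcal H}\le1$ and $g_0=0$ on $A_n$. Orthogonal projection in $\mathcal H$ gives

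$$\Big\|\sum_ic_iX_n(u_i)\Big\|_2=\sup_{g\in\mathcal B_n}\sum_ic_ig(u_i).\tag{A.2}$$

Let $|\cdot|_{m,B}$ be the Sobolev–Slobodeckij seminorm of order $m$ on $B$. On $\mathbb R^d$ it is invariant under our rescaling, because $m=\nu+d/2$. After extending $g_0$, we thus have $|g|_{m,\mathbb R^d}\le c_1$ for all $g\in\mathcal B_n$.

*Upper bounds.* Call a finite set $\Theta$ unisolvent if no nonzero polynomial of degree at most $m$ vanishes on it. This property is stable under translations and small perturbations, so both $\Lambda'$ and $\Lambda$ contain unisolvent sets.

Let $\Theta$ be unisolvent and lie in an open ball $B$, and put $\gamma=\min(\nu,1)/2$. The Bramble–Hilbert lemma (Dupont and Scott 1980) and the Sobolev embedding give

$$\|g\|_{C^\gamma(B)}\le c\,\big(|g|_{m,B}+\max_\Theta|g|\big).$$

If $g$ has a zero within a sufficiently small distance $\eta$ of each point of $\Theta$, then $\max_\Theta|g|\le\eta^\gamma\|g\|_{C^\gamma(B)}$. Absorbing this term yields

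$$\|g\|_{C^\gamma(B)}\le c_B|g|_{m,B}.\tag{A.3}$$

Take $\Theta\subset\Lambda$. By (A.2) and (A.3), the fields $X_n$ are eventually bounded and equicontinuous in mean square on every ball. The Arzelà–Ascoli theorem gives $K$.

*Lower bounds.* A smooth bump of height one and radius $rh_n$, with $r\le1$, has $\mathcal H$-norm at most $c(rh_n)^{-\nu}$. Using it in (A.2), we obtain

$$K_F(u,u)\ge c_2r^{2\nu}\qquad\text{if }\operatorname{dist}(u,\Lambda\cup F)>r.\tag{A.4}$$

By induction on the size of $F$, this also shows that $K$ is strictly positive definite on $U$.

*The pairs.* Now take $\Theta\subset\Lambda'$ inside a ball $B$, and a ball $B(w,3r_0)\subset B\setminus\Lambda'$ with $r_0\le1$. After thinning the sequence $z_j$, we may assume that:

- the balls $B+z_j$ are disjoint;
- $\operatorname{dist}(w+z_j,\Lambda)>2r_0$;
- for each $j$ and all large $n$, (A.3) holds on $B+z_j$ for every $g\in\mathcal B_n$, with the same constant $c_B$.

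Put $c_3=c_1c_B$ and $u_j=w+z_j$. Choose $0<r_1<r_0$ with $c_3^2r_1^{2\gamma}\le c_2r_0^{2\nu}/4$, and choose $v_j$ at distance $r_1$ from $u_j$.

Let $F$ be any finite union of other pairs. Under $K_F$, the variance at $u_j$ is at least $c_2r_0^{2\nu}$. The variance of the difference between the values at $u_j$ and $v_j$ is at most a quarter of this number. Hence $\rho_F(u_j,v_j)\ge\sqrt3/2$. Also,

$$1-\rho_F(u_j,v_j)^2=\frac{K_{F\cup\{u_j\}}(v_j,v_j)}{K_F(v_j,v_j)}\ge\frac{c_2(r_1/2)^{2\nu}}{c_3^2}.$$

This gives a constant $\kappa$ independent of $F$ and $j$.

For $u\in J$, the function $K_n(u,\cdot)/K_n(u,u)^{1/2}$ belongs to $\mathcal B_n$. Sum the squares of (A.3) over finitely many of the disjoint balls and let $n\to\infty$. This shows that

$$\sum_j\{K(u,u_j)^2+K(u,v_j)^2\}\le2c_3^2K(u,u)<\infty.$$

If $P$ is a union of $q$ pairs, (A.4) bounds the trace of $K(P,P)^{-1}$ by $2q/\{c_2(r_1/2)^{2\nu}\}$. Taking $q$ pairs far enough along the sequence makes $K(u,P)K(P,P)^{-1}K(P,u)<\delta$ for all $u\in J$. □

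## Appendix B: Fields with nearly linear regressions

In this appendix, $U$ is the complement of a locally finite subset of $\mathbb R^d$, $K$ is any continuous strictly positive definite kernel on $U$, and $\mathcal Q$ is dense in $U$. For finite $F$, the set $U\setminus F$ is path connected. This is our only use of $d\ge2$.

For a field $X$, whose covariance need not be $K$, and for $u\notin F$, define

$$\zeta_F(u)=\zeta_F(u;X)=\frac{X(u)-K(u,F)K(F,F)^{-1}X(F)}{K_F(u,u)^{1/2}}.$$

For $J=(u_1,\dots,u_p)$, let $\boldsymbol\zeta_F(J)$ have entries $\zeta_{F\cup\{u_1,\dots,u_{i-1}\}}(u_i)$. Its covariance under $K$ is the identity. We omit $F$ when it is empty.

For $u\ne v$, put $a=\zeta_F(u)$, $b=\zeta_F(v)$ and $\rho=\rho_F(u,v)$. Then

$$b-\rho a=\sqrt{1-\rho^2}\,\zeta_{F\cup\{u\}}(v).\tag{B.1}$$

If $0<\rho<1$ and $\tau\ge0$, we have the pointwise inequality

$$a^21\{|a|>\tau\}\le\frac4{\rho^2(1-\rho^2)}\Big[\zeta_{F\cup\{u\}}(v)^2\,1\{|a|>\tau\}+\zeta_{F\cup\{v\}}(u)^2\,1\{|b|>\rho\tau/2\}\Big].\tag{B.2}$$

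To see this, suppose $|a|>\tau$. If $|b|\le\rho|a|/2$, then $(b-\rho a)^2\ge\rho^2a^2/4$. Otherwise both indicators equal one, and we use $(1-\rho^2)a=(a-\rho b)+\rho(b-\rho a)$.

**Lemma B.1.** *Let $X_n$ be square integrable fields on $\mathcal Q$ such that*

$$\big\|E[\zeta_F(u;X_n)\mid X_n(F)]\big\|_2\to0\qquad\text{for all finite }F\subset\mathcal Q,\ u\in\mathcal Q\setminus F.\tag{B.3}$$

*If $\|X_n(u)\|_2$ is bounded for one $u$, it is bounded for each $u$. In that case, let $\eta$ be a fixed linear combination of the $\zeta_F(u)$, $u\in\mathcal Q\setminus F$, with unit variance under $K$. Then for every $v\in\mathcal Q\setminus F$,*

$$E\,\big|E[\eta(X_n)^2-\zeta_F(v;X_n)^2\mid X_n(F)]\big|\to0.$$

*Proof.* Let $\psi$ be a function of $X_n(F)$ with $|\psi|\le1$. By (B.1) and (B.3), there are $\epsilon_n\to0$, independent of $\psi$, such that

$$|E\psi a(b-\rho a)|\le\epsilon_n\|a\|_2,\qquad|E\psi b(a-\rho b)|\le\epsilon_n\|b\|_2.$$

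Subtracting gives

$$|\rho|\,|E\psi(a^2-b^2)|\le\epsilon_n(\|a\|_2+\|b\|_2).$$

By continuity and path connectedness, any two points of $\mathcal Q\setminus F$ are joined by a finite chain in $\mathcal Q\setminus F$ with nonzero consecutive correlations $\rho_F$.

For $\psi=1$, the last inequality gives $\big|\|a\|_2-\|b\|_2\big|\le\epsilon_n/|\rho|$ on each link. Taking $F$ empty proves boundedness. For general $\psi$, the chain shows that $E\psi\zeta_F(u)^2$ does not depend on $u$, up to $o(1)$. Finally, $E\psi ab=\rho E\psi a^2+o(1)$ for every pair of points. Expanding $\eta^2$ and taking the supremum over $\psi$ completes the proof. □

The next lemma treats the exact case and serves as a tool. Its step of replacing a site by a nearby one is modelled on the method of exchangeable pairs (C. Stein 1986).

**Lemma B.2.** *Let $X$ be square integrable on $\mathcal Q$, with $E[\zeta_F(u)\mid X(F)]=0$ for all finite $F\subset\mathcal Q$ and $u\in\mathcal Q\setminus F$. Then $X$ has the law of $RG$, where $G$ is a centered Gaussian field with covariance $K$ and $R\ge0$ is independent of $G$.*

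*Proof.* Lemma B.1, applied to a constant sequence, shows that the covariance of $X$ is a multiple of $K$. Hence $X$ extends to $U$ by mean square continuity. The hypothesis extends too, as one sees by testing against bounded continuous functions. By Lemma B.1 again,

$$V_F=E[\zeta_F(u)^2\mid X(F)]$$

does not depend on $u\in U\setminus F$.

We first show that, for fixed $F$, the family $\{\zeta_F(u)^2\}_u$ is uniformly integrable. Fix distinct $y_1,y_2\in U\setminus F$. Since $|\rho_F(y_1,y_2)|<1$, there is $\rho\in(0,1)$ such that each $u$ satisfies $|\rho_F(u,y_i)|\le\rho$ for some $i$. By (B.1) and the hypothesis,

$$(1-\rho^2)V_{F\cup\{u\}}\le E[\zeta_F(y_1)^2+\zeta_F(y_2)^2\mid X(F\cup\{u\})].$$

Thus $\{V_{F\cup\{u\}}\}_u$ is uniformly integrable. A path from $u$ to $y_i$ contains a point $v$ with $\rho_F(u,v)=\rho$. Then (B.2) gives

$$E[a^2;|a|>\tau]\le\frac4{\rho^2(1-\rho^2)}\Big\{E[V_{F\cup\{u\}};|a|>\tau]+E[V_{F\cup\{v\}};|b|>\rho\tau/2]\Big\}.$$

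By Chebyshev's inequality, the right side tends to zero as $\tau\to\infty$, uniformly in $u$.

Now let $F=\{s_1,\dots,s_k\}$ with $k\ge2$, and put $\mathbf X=X(F)$ and $\Sigma=K(F,F)$. For $u\notin F$, write

$$X(u)=\mathbf w'\mathbf X+\epsilon\zeta,\qquad\zeta=\zeta_F(u).$$

As $u\to s_j$, we have $\epsilon\to0$, and $\mathbf w$ tends to the $j$th unit vector. By block inversion, the kriging residual at $s_j$ from $(F\setminus\{s_j\})\cup\{u\}$ is a nonzero multiple of $(\Sigma^{-1}\mathbf X)_j-w_j\zeta/\epsilon$.

Let $\mathbf X_1$ and $\mathbf X_2$ be $\mathbf X$ with its $j$th entry replaced by $X(u)$ and by $\mathbf w'\mathbf X$, respectively. Using the hypothesis first at $s_j$ and then at $u$, we get

$$E\big[(\Sigma^{-1}\mathbf X)_je^{\mathrm i\theta'\mathbf X_1}\big]=w_jE\Big[e^{\mathrm i\theta'\mathbf X_2}\,\zeta\,\frac{e^{\mathrm i\theta_j\epsilon\zeta}-1}{\epsilon}\Big]=\mathrm i\theta_jw_jE\big[e^{\mathrm i\theta'\mathbf X_2}V_F\big]+o(1).$$

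The remainder is at most a constant times $E[\zeta^2\min(1,\epsilon|\zeta|)]$, which vanishes by uniform integrability.

Letting $u\to s_j$ for each $j$, we find that the characteristic function $\varphi$ of $\mathbf X$ satisfies

$$\nabla\varphi(\theta)=-E[V_Fe^{\mathrm i\theta'\mathbf X}]\,\Sigma\theta.$$

So $\varphi$ is constant on each ellipsoid $\theta'\Sigma\theta=x$, and $\varphi(\theta)=\psi(\theta'\Sigma\theta)$. By consistency of marginals, $\psi$ does not depend on $F$. Hence $\psi(\|\theta\|^2)$ is a characteristic function in every dimension. By the theorem of Schoenberg (1938), such a function has the form $\psi(x)=Ee^{-R^2x/2}$. □

For a random vector $\boldsymbol\eta$ and a $\sigma$-field $\mathcal G$, define

$$\Delta(\boldsymbol\eta\mid\mathcal G)=\inf\|\boldsymbol\eta-RG\|_2.$$

The infimum is over extensions of the probability space carrying $R\ge0$ and a standard normal vector $G$ independent of $(R,\mathcal G)$. We omit $\mathcal G$ when it is trivial.

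Clearly $\Delta$ is 1-Lipschitz in $\boldsymbol\eta$ and nondecreasing in $\mathcal G$. Also, $\Delta(\boldsymbol\eta\mid\mathcal G)^2$ is at most the expectation of $\Delta^2$ computed under the conditional law given $\mathcal G$. Indeed, one can choose a nearly closest scale mixture from a countable $W_2$-dense family, and then choose an optimal coupling measurably (Villani 2009, Corollary 5.22).

**Lemma B.3.** *Let $\mathcal Q$ be countable. Let $J$ consist of $p$ distinct points of $\mathcal Q$, and let $y\in\mathcal Q$ and $\epsilon>0$. There are a finite $I\subset\mathcal Q$ containing $J$ and $y$, and $M<\infty$, such that every square integrable $X$ on $I$ and every $\tau\ge0$ satisfy*

$$\Delta(\boldsymbol\zeta(J))^2\le p\,E[\zeta(y)^2;|\zeta(y)|>\tau]+\epsilon\big(\tau^2+\|\boldsymbol\zeta(J)\|_2^2\big)+M\sum_{F\subset I}\sum_{u\in I\setminus F}\big\|E[\zeta_F(u)\mid X(F)]\big\|_2^2.$$

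*Proof.* Otherwise there are counterexamples $(X_n,\tau_n)$ with $I_n\uparrow\mathcal Q$ and $M=n$. Extend $X_n$ by zero, and rescale so that $\tau_n^2+\|\boldsymbol\zeta(J;X_n)\|_2^2=1$. The left side is then at most one, so (B.3) holds.

By Lemma B.1, along a subsequence $EX_n(u)X_n(v)\to cK(u,v)$ for some $c\ge0$. By tightness and the Skorokhod representation, we may also assume that $X_n\to X$ almost surely in $\mathbb R^{\mathcal Q}$. Each coordinate then converges in $L^1$ and weakly in $L^2$. Thus $X$ satisfies the hypothesis of Lemma B.2 and has the law of $RG$. Weak convergence in $L^2$ gives

$$\limsup_n\Delta(\boldsymbol\zeta(J;X_n))^2\le\lim_n\|\boldsymbol\zeta(J;X_n)-\boldsymbol\zeta(J;X)\|_2^2=p\,(c-ER^2).$$

On the other hand, since $\tau_n\le1$,

$$\liminf_nE[\zeta(y;X_n)^2;|\zeta(y;X_n)|>\tau_n]\ge c-E\min\{\zeta(y;X)^2,1\}\ge c-ER^2.$$

Because $\epsilon>0$, these two bounds contradict the choice of $X_n$. □

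## Appendix C: Proofs of Theorems 2 and 3

Call a scheme *locally optimal* if, for some countable dense $\mathcal Q\subset U$,

$$L\big(A_n\cup(t_n+h_nF),\,t_n+h_nu\big)\to0\qquad\text{for all finite }F\subset\mathcal Q,\ u\in\mathcal Q\setminus F.\tag{C.1}$$

The *successive errors* at $x_1,\dots,x_p$ from $A$ are the variables $\xi(A\cup\{x_1,\dots,x_{i-1}\},x_i)$, $i\le p$. They are uncorrelated and have unit variances. Let $\mathcal F_n$ be the $\sigma$-field generated by $Z(A_n)$.

**Proposition C.1.** *Consider a locally optimal scheme. Let $J_n$ be $p$-tuples converging to a tuple $J$ of distinct points of $U$. Let $\boldsymbol\xi_n$ be the vector of successive errors at $t_n+h_nJ_n$ from $A_n$. Then $\Delta(\boldsymbol\xi_n\mid\mathcal F_n)\to0$.*

*Proof.* It suffices to argue along a subsequence as in Lemma A.1. Since $K_n\to K$ locally uniformly,

$$\|\boldsymbol\xi_n-\boldsymbol\zeta(J;X_n)\|_2\to0.$$

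For the same reason, a small displacement of $J$ changes $\boldsymbol\zeta(J;X_n)$ little in mean square, uniformly for large $n$. We may therefore take $J\subset\mathcal Q$.

From now on every $\zeta$ is evaluated at $X_n$. By (1), (C.1) and $K_n\to K$,

$$\big\|E[\zeta_F(u)\mid\mathcal F_n,X_n(F)]\big\|_2\to0\tag{C.2}$$

for finite $F\subset\mathcal Q$ and $u\in\mathcal Q\setminus F$. In particular, (B.3) holds. Fix $q$ and $\delta$, and take pairs satisfying (A.1). By continuity we may take them in $\mathcal Q$.

*Step 1: one pair has a small tail.* Fix $y\in\mathcal Q\setminus P$ and put $\Xi_n=\zeta_P(y)^2$, so that $E\Xi_n\to1$. For $F\subset P$, the variable $\zeta_P(y)$ is a combination of the $\zeta_F(u)$ with unit variance under $K$. Lemma B.1 therefore gives

$$E[\zeta_F(v)^2;H]=E[\Xi_n;H]+o(1)\qquad(v\in P\setminus F),\tag{C.3}$$

uniformly over events $H$ determined by $X_n(F)$.

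Put $F_j=P\setminus P_j$, $a_j=\zeta_{F_j}(u_j)$ and $b_j=\zeta_{F_j}(v_j)$. Choose a constant $\beta$ such that $|a_j|,|b_j|\le\beta\max_P|X_n|$ for all $j$. Define

$$\tau_j=4\beta\max_{F_j}|X_n|,\qquad H_j=\Big\{\max_P|X_n|>\max_{F_j}|X_n|\Big\}.$$

On $H_j$ the maximum over $P$ is attained only in $P_j$, so the events $H_j$ are disjoint.

Apply (B.2) to $a_j$, $b_j$ and $\tau_j$. Since $\rho>1/2$, both events on its right side are contained in $H_j$. They are determined by $X_n(F_j\cup\{u_j\})$ and $X_n(F_j\cup\{v_j\})$, respectively. With $c_*=16/(1-\kappa^2)$, (C.3) yields

$$\sum_{j=1}^qE[a_j^2;|a_j|>\tau_j]\le2c_*\sum_{j=1}^qE[\Xi_n;H_j]+o(1)\le2c_*+o(1).\tag{C.4}$$

The constant $c_*$ does not depend on $q$ or $\delta$.

*Step 2: conditioning on the other pairs.* Let $\mathcal G_{n,j}$ be generated by $\mathcal F_n$ and $X_n(F_j)$. Then $\tau_j$ is $\mathcal G_{n,j}$-measurable. Consider the conditional law, given $\mathcal G_{n,j}$, of the field

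$$X_n(\cdot)-K(\cdot,F_j)K(F_j,F_j)^{-1}X_n(F_j).$$

Apply Lemma B.3 to this law, with the kernel $K_{F_j}$ on $U\setminus F_j$, the point $u_j$ and the level $\tau_j$. Then take expectations.

The double sum tends to zero by (C.2). The coefficient of $\epsilon$ is bounded in $n$, and $\epsilon$ is arbitrary. Hence

$$\Delta(\boldsymbol\zeta_{F_j}(J)\mid\mathcal F_n)^2\le\Delta(\boldsymbol\zeta_{F_j}(J)\mid\mathcal G_{n,j})^2\le p\,E[a_j^2;|a_j|>\tau_j]+o(1).\tag{C.5}$$

*Step 3: removing the pairs.* By (A.1), the nonnegative definite matrix $K(J,J)-K_{F_j}(J,J)$ has trace at most $p\delta$. It is the limiting covariance of the linear prediction of $X_n(J)$ from $X_n(F_j)$. Continuity of the Cholesky factorization gives

$$\limsup_n\|\boldsymbol\zeta_{F_j}(J)-\boldsymbol\zeta(J)\|_2\le\omega(\delta),$$

where $\omega$ depends only on $K(J,J)$, and $\omega(\delta)\to0$ as $\delta\to0$.

For each $n$, choose the index $j$ of the smallest term in (C.4). Then (C.5) gives

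$$\limsup_n\Delta(\boldsymbol\zeta(J)\mid\mathcal F_n)\le(2c_*p/q)^{1/2}+\omega(\delta).$$

Let $q\to\infty$ and $\delta\to0$. □

Let $A_n^{(k)}$ be $A_n$ without the $k$ sites nearest to the prediction site.

**Proposition C.2.** *Consider a scheme with $0\notin\Lambda$. Suppose that, for some countable dense $\mathcal Q\subset U$, (C.1) holds both for $A_n$ and for $A_n^{(k)}$. Then $\limsup_n\Gamma_k(A_n,t_n)\le2/k$.*

*Proof.* Passing to subsequences, we may assume that the rescaled sites $a_1,\dots,a_k$ converge to distinct points of $\Lambda$. Then $(A_n^{(k)},t_n,h_n)$ is also a locally optimal scheme.

Fix distinct points $u_1=0,u_2,\dots,u_l$ of $U$. Let $\boldsymbol\xi_n$ be the successive errors at $t_n+h_nu_i$ from $A_n$. Let $\boldsymbol\eta_n$ be the successive errors at $a_k,\dots,a_1$ from $A_n^{(k)}$. Then $\hat V_k=\|\boldsymbol\eta_n\|^2/k$, and $(\boldsymbol\eta_n,\boldsymbol\xi_n)$ is a vector of successive errors from $A_n^{(k)}$.

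Two applications of Proposition C.1 give, in mean square,

$$(\boldsymbol\eta_n,\boldsymbol\xi_n)=\tilde R_n\tilde G+o(1),\qquad\boldsymbol\xi_n=R_nG+o(1).$$

Here $\tilde G$ and $G$ are standard normal, $\tilde G$ is independent of $\tilde R_n$, and $G$ is independent of $(R_n,\mathcal F_n)$. Both $E\tilde R_n^2$ and $ER_n^2$ tend to one.

We have $E\{(\chi_j^2/j)^{1/2}-1\}^2\le E(\chi_j^2/j-1)^2=2/j$. Compare in turn $\hat V_k^{1/2}$, $\tilde R_n$, $\|\boldsymbol\xi_n\|/\sqrt l$ and $R_n$. This gives

$$\|\hat V_k^{1/2}-R_n\|_2\le\sqrt{2/k}+2\sqrt{2/l}+o(1).$$

Given $\mathcal F_n$, the variable $\hat V_k^{1/2}G_1$ has law $N(0,\hat V_k)$. Therefore

$$\Gamma_k(A_n,t_n)^{1/2}\le\|\xi(A_n,t_n)-\hat V_k^{1/2}G_1\|_2\le\|R_n-\hat V_k^{1/2}\|_2+o(1).$$

Let $n\to\infty$ and then $l\to\infty$. □

The next lemma shows that optimality at random sites survives local changes of the design.

**Lemma C.3.** *Assume the sampling condition and (a). Put $h_n=n^{-1/d}$ and $x_i=S_0+h_nQ_i$, where $Q_0,Q_1,\dots$ are i.i.d. standard normal vectors independent of the sites. For all $k,p\ge0$,*

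$$L\big(A_n^{(k)}\cup\{x_1,\dots,x_p\},\,x_0\big)\to0\quad\text{in probability}.$$

*Proof.* Fix $r$. Let $\Omega_1$ be the event that $B(S_0,rh_n)\subset D$ and $\|Q_i\|<r$ for $0\le i\le p$. Let $\Omega_2$ be the event that the $k$ deleted sites lie in that ball. The lower limit of $\Pr(\Omega_1\cap\Omega_2)$ tends to one as $r\to\infty$, so it suffices to bound the expectation on this event. Below, $c$ denotes constants independent of $n$.

There are $\binom nk$ choices of deleted indices. Given all the other variables, each choice lies in the ball with probability at most $cn^{-k}$. So the expectation is at most

$$c\,E\big[L(A_{n-k}\cup\{x_1,\dots,x_p\},x_0);\Omega_1\big].$$

On $\Omega_1$, the vector $(x_0,\dots,x_p)$ has density at most $cn^p$. It is supported on points of $D^{p+1}$ with $\|x_i-x_0\|<2rh_n$.

Put $n'=n-k+p$, and let $N_n$ count the sites of $A_{n'}$ in $B(S_0,2rh_n)$. The lower bound on the sampling density and exchangeability bound the last display by

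$$cn^pE_S\big[L(A_{n'},S_0);\,S_1,\dots,S_p\in B(S_0,2rh_n)\big]\le c\,E_S\big[L(A_{n'},S_0)N_n^p\big].$$

All moments of $N_n$ are bounded, and $0\le L\le1$. By the Cauchy–Schwarz inequality and (a), the right side tends to zero. □

**Proof of Theorem 2.** A diagonal choice of $k_n$ shows that (b) implies (c), and (5) shows that (c) implies (a).

Assume (a). The pair $(S_0,(A_n-S_0)/h_n)$ converges in law to $(S_0,\Lambda)$. Given $S_0$, the set $\Lambda$ is a homogeneous Poisson process whose intensity is the sampling density at $S_0$. Statement (b) and Lemma C.3 concern only the law for each $n$. By the Skorokhod representation, we may thus use copies $(t_n,\Lambda_n)$ that converge almost surely, with $A_n=t_n+h_n\Lambda_n$. Take $\mathcal Q=\{Q_0,Q_1,\dots\}$ independent of them.

Almost surely $\mathcal Q$ is dense, and $\Lambda$ avoids $\mathcal Q\cup\{0\}$. Also, $\Lambda$ is almost surely rich. Indeed, on a large cube it approximates the integer lattice to any given accuracy with positive probability, and disjoint cubes are independent. So $\Lambda-z_j\to\mathbb Z^d$ for suitable $z_j$ with $\|z_j\|\to\infty$.

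Take any subsequence. By Lemma C.3 it has a further subsequence along which, almost surely, the countably many limits (C.1) hold for both $A_n$ and $A_n^{(k)}$. Along it, Proposition C.2 gives $\limsup\Gamma_k\le2/k$ almost surely. Since $\Gamma_k\le2$, Fatou's lemma gives the same bound for $E_S\Gamma_k$. This proves (b). □

**Proof of Theorem 3.** One implication follows from (5). For the other, any subsequence of a regular sequence has a further subsequence with $\Lambda_n\to\Lambda$. The set $\Lambda$ is $c$-separated, avoids the origin, and meets every closed ball of radius $1/c$.

Translates of $\Lambda$ tending to infinity have a limit point $\Lambda'$, which also meets every such ball. If a polynomial vanishes on $\Lambda'$, its leading homogeneous part vanishes in every direction, so the polynomial is zero. Thus $\Lambda$ is rich.

The modified sequences in (C.1), for $A_n$ and for $A_n^{(k)}$, are regular at $s_0$ with a smaller $c$. Proposition C.2 therefore applies. □

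## Appendix D: Proofs of the corollaries

**Proof of Corollary 1.** On $\{\hat V_{k_n}\ge\epsilon\}$, dividing by $\hat V_{k_n}^{1/2}$ multiplies $W_2^2$ by at most $1/\epsilon$. Convergence to $N(0,1)$ in $W_2$ implies uniform convergence of distribution functions. The claim now follows from (c). □

**Proof of Corollary 2.** We adapt the spectral comparison of Stein (1993). Put $f_0=f$ and $v_i(\ell)=\int|\hat\ell|^2f_i$. Consider designs whose distance to each point of $D$ tends to zero, with arbitrary prediction sites. Let $\ell_n^i$ be the signed measure representing the kriging error under $f_i$.

In the reproducing kernel Hilbert space of $f_i$, the projection $\Pi_n^i$ onto the span of the kernel functions at the design converges strongly to the identity. Hence, for each $g\in H^m(D)$,

$$\ell_n^i(g)=\ell_n^i(g-\Pi_n^ig)=o\big(v_i(\ell_n^i)^{1/2}\big).$$

Taking trigonometric $g$ shows that $|\hat\ell_n^i|^2/v_i(\ell_n^i)\to0$ boundedly on bounded sets. Since $f_1/f_0\to c$, it follows that $v_1(\ell_n^i)\sim c\,v_0(\ell_n^i)$. The optimality of each predictor under its own covariance gives

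$$v_0(\ell_n^0)\le v_0(\ell_n^1)\sim v_1(\ell_n^1)/c\le v_1(\ell_n^0)/c\sim v_0(\ell_n^0).$$

By orthogonality, $v_0(\ell_n^1-\ell_n^0)=o(v_0(\ell_n^0))$.

For almost every sequence of sites, this applies to the error at $S_0$ and to the $k$ errors in (3). The factor $c$ cancels in $\sigma^2\hat V_k$. So the predictor and $\sigma\hat V_k^{1/2}$ each change by $o(\sigma)$ in root mean square. These changes are also bounded by a fixed multiple of $\sigma$, because $f_1\asymp f_0$. Dominated convergence completes the proof. □

**Proof of Corollary 3.** Let $c_N>0$ be the smallest mean squared error in approximating a standard normal variable by a variable with at most $N$ values. Any law $\mu$ supported on at most $N$ points has squared $W_2$ distance at least $c_Nv$ from a normal law of variance $v$. Hence $\Gamma_k\ge c_NE\hat V_k=c_N$ for every design. This contradicts (b) when $k>2/c_N$. □

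**Proof of Corollary 4.** Put $f_h(\lambda)=h^{-2m}f(\lambda/h)$, so that $f_h\asymp(h+\|\lambda\|)^{-2m}$. For an increment $\ell$,

$$\operatorname{var}Z_h(\ell)=\int|\hat\ell|^2f_h,\qquad|\hat\ell(\lambda)|\le c\min(1,\|\lambda\|^{\lfloor\nu\rfloor+1}).$$

By dominated convergence, the covariance of $(Z_h(\ell_i))_i$ tends to $\Sigma$. In the same way, $\|Z_h(\ell)-Z_{h'}(\ell)\|_2\to0$ when $h\to0$ and $h/h'\to1$. So it suffices to treat $h_n=n^{-1/d}$.

Write a real smooth compactly supported function as $g(u)=\int e^{\mathrm i\lambda'u}\check g(\lambda)\,d\lambda$. If its support avoids $\Lambda_n$, then (A.2) gives

$$\operatorname{var}\ell(X_n)\ge\frac{\ell(g)^2}{\int|\check g|^2/f_{h_n}}\longrightarrow\frac{\ell(g)^2}{\int|\check g|^2/f_\infty}.$$

Fourier transforms of smooth compactly supported functions are dense in $L^2(d\lambda/f_\infty)$. So the supremum of the limit over $g$ is $\int|\hat\ell|^2f_\infty$. Given $\epsilon>0$, we can thus find a closed ball $B$, containing the supports of the $\ell_i$, such that

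$$\liminf_n\operatorname{var}\ell_i(X_n)\ge\Sigma_{ii}-\epsilon\qquad(i\le p)$$

for every scheme with $\Lambda\cap B=\emptyset$.

A Poisson process avoids $B$ with positive probability. By the proof of Theorem 2, every subsequence therefore has a further subsequence carrying a locally optimal scheme of this kind.

Now $\ell_i(X_n)$ is the residual of $Z_{h_n}(\ell_i)$, translated to $t_n$, after linear projection on $Z(A_n)$. The two variables therefore differ by at most $\epsilon+o(1)$ in mean square. The covariance $\Sigma_n$ of $(\ell_i(X_n))_i$ is within $p\epsilon+o(1)$ of $\Sigma$.

Apply Proposition C.1 to the union of the supports of the $\ell_i$. It shows that $(\ell_i(X_n))_i$ is within $o(1)$ in $W_2$ of $R_n$ times an independent $N(0,\Sigma_n)$ vector, with $ER_n^2\to1$. Stationarity removes the translation. Since the subsequence and $\epsilon$ were arbitrary, the claim follows. □

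## References

[1] Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.

[2] Bryc, W. (2001). Stationary random fields with linear regressions. *Annals of Probability*, **29**, 504-519.

[3] Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, **34**, 441-463.

[4] Furrer, R., Genton, M. G. and Nychka, D. (2006). Covariance tapering for interpolation of large spatial datasets. *Journal of Computational and Graphical Statistics*, **15**, 502-523.

[5] Hammersley, J. M. (1967). Harnesses. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, **3**, 89-117.

[6] Hardin, C. D. (1982). On the linearity of regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **61**, 293-302.

[7] Hirano, T. and Yajima, Y. (2013). Covariance tapering for prediction of large spatial data sets in transformed random fields. *Annals of the Institute of Statistical Mathematics*, **65**, 913-939. Our numbering follows Discussion Paper CIRJE-F-823.

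[8] Journel, A. G. (1983). Nonparametric estimation of spatial distributions. *Mathematical Geology*, **15**, 445-468.

[9] Kirchner, K. and Bolin, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. *Annals of Statistics*, **50**, 1038-1065.

[10] Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics*, **39**, 811-841.

[11] Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics, Hayward.

[12] Stein, M. L. (1993). A simple condition for asymptotic optimality of linear predictions of random fields. *Statistics & Probability Letters*, **17**, 399-404.

[13] Szabłowski, P. J. (1989). Can the first two conditional moments identify a mean square differentiable process? *Computers & Mathematics with Applications*, **18**, 329-348.

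[14] Vershik, A. M. (1964). Some characteristic properties of Gaussian stochastic processes. *Theory of Probability and Its Applications*, **9**, 353-356.

[15] Villani, C. (2009). *Optimal Transport: Old and New*. Springer, Berlin.
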